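# LIKELIHOOD PLUS RANKING: AN EXACT CONSISTENCY CRITERION AND NEAR-MINIMAX RATES FOR DEEP COMPETING RISKS MODELS WITH BOUNDED POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep competing-risks models such as DeepHit and M2M-FSurv minimize a censored negative log-likelihood plus an exponential ranking loss with weight $\lambda$ and temperature $\rho$. The existing guarantee for M2M-FSurv gives consistency without a rate, provided that $\lambda\to0$ and $\rho$ stays bounded below. We analyze all weights and temperatures. We assume conditionally independent censoring, bounded densities, positive lower bounds on the densities and on the survival and follow-up probabilities, and a model class of sublinear entropy that approximates the truth and certain perturbations of it. Let $\Delta>0$ be the largest gap between the true cumulative incidence functions of two subjects. When every cause is ranked, we prove that the estimator is consistent **if and only if**

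$$\Psi=\min\{1,\ \rho\log(1+\lambda\rho^{-2}e^{\Delta/\rho})\}$$

tends to zero. Ranking adds at most a constant multiple of $\Psi$ to the $L^2$ error bound. This order is attained for every such truth when $\rho$ is bounded below, and for all $\rho$ in the worst case. For softmax B-spline heads driven by growing ReLU networks with clipped logits, we determine the worst-case risk and the minimax rate under composite Hölder smoothness, both up to logarithmic factors. Ranking by half log-hazards attains this near-minimax rate at every fixed weight.

## 1 INTRODUCTION

A competing-risks model is expected both to predict event probabilities and to order patients by risk. DeepHit (Lee et al., 2018) pursues the two goals by adding a pairwise ranking loss to the negative log-likelihood. M2M-FSurv (Anonymous, 2027) uses the same objective in continuous time, with an attention encoder and B-spline density heads. In both models, the weight $\lambda$ and temperature $\rho$ of the ranking loss are tuning parameters. We ask how much accuracy in the predicted distribution is lost at a given choice.

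Theorem 4.1 of Anonymous (2027) proves consistency for a constrained feedforward class when $\lambda_n\to0$ and $\rho_n\ge\rho_*>0$. It provides no rate, and it assumes the required approximation and entropy properties. Its authors note that it does not cover a fixed ranking weight, the softmax head, or the attention encoder.

We make three contributions. All of them retain that theorem's assumptions of conditionally independent censoring and bounded, strictly positive densities.

First, for sufficiently rich model classes of sublinear entropy, we give upper and lower error bounds in terms of the single quantity $\Psi$. When the covariates are informative and every cause is ranked, we also obtain a necessary and sufficient condition for consistency, even for data-dependent $\lambda$ and $\rho$. In this setting, every fixed pair $(\lambda,\rho)$ with $\lambda>0$ gives an inconsistent estimator.

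Second, we verify the approximation and entropy conditions under composite Hölder smoothness for softmax heads with growing networks and clipped logits. A sufficiently wide attention encoder is allowed. This yields the worst-case risk at every $(\lambda,\rho)$, and the minimax rate, up to logarithmic factors.

Third, we show that changing the ranking score removes the bias, so that a fixed weight becomes compatible with the near-minimax rate.

## 2 RELATED WORK

**Ranking Losses in Survival Analysis.** Rindt et al. (2022) showed that time-dependent concordance is not a proper scoring rule. Gandy & Matcham (2022) proved that concordance is maximized by ordering subjects by their hazards, and they tested a hazard-based ranking loss in DeepHit. Alberge et al. (2026) note that the DeepHit objective is improper and find empirically that tuning down-weights its ranking term. The existence of a bias is therefore known. To our knowledge, its order and the exact range of consistent tuning parameters are new.

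**Rates for Neural and Conditional Density Estimators.** Schmidt-Hieber (2020) developed the composite Hölder theory of ReLU networks. We use his approximation theorem and adapt his lower-bound construction. Zhong et al. (2021; 2022) applied this theory to structured hazard models. Ghosal et al. (2026) bound the risk of networks with spline outputs for survival treatment effects under squared loss. Anisotropic rates for conditional densities appear in Efromovich (2007) and Li et al. (2022), and our minimax exponent is their compositional analogue. These rate results do not involve a ranking penalty.

**Pairwise Losses and Exponential Penalties.** Variance-sensitive concentration for pairwise losses goes back to Hoeffding (1963) and was used for ranking by Clémençon et al. (2008). The view of a low-temperature exponential penalty as a constraint is classical (Tseng & Bertsekas, 1993). Our modified loss combines the hazard ordering of Gandy & Matcham (2022) with the fact that exponential loss is minimized at half the log-odds (Friedman et al., 2000).

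## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $W$ be a covariate vector with compact support $\mathcal W\subseteq[0,1]^p$. Let $T$ be the event time, $J\in\{1,\dots,K\}$ its cause, and $T_c$ the censoring time. We observe $n$ copies of $O=(W,Y,D)$. Here $Y=\min(T,T_c,\tau)$, and $D=J$ if $T\le\min(T_c,\tau)$, with $D=0$ otherwise.

Throughout, vectors $f=(f_1,\dots,f_K)$ on $[0,\tau]\times\mathcal W$ are bounded, measurable and continuous in $w$. Put

$$F_{f,k}(t\mid w)=\int_0^t f_k(s\mid w)\,ds,\qquad S_f=1-\sum_kF_{f,k}.$$

The true cause-specific densities, cumulative incidence functions (CIFs) and survival function are $f_0$, $F_{0k}$ and $S_0$. With $\mathrm{err}_f(w)=\max_k\sup_t|F_{f,k}-F_{0k}|(t\mid w)$, our two error measures are

$$d^2(f,f_0)=E_W\sum_k\int_0^\tau (f_k-f_{0k})^2(t\mid W)\,dt,\qquad d_F(f,f_0)=E_W\,\mathrm{err}_f(W).$$

The Cauchy–Schwarz inequality gives

$$d_F^2\le E_W\Big[\sum_k\sup_t|F_{f,k}-F_{0k}|^2+\sup_t|S_f-S_0|^2\Big]\le (K+1)\tau\, d^2. \tag{1}$$

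Upper bounds on $d$ and lower bounds on $d_F$ thus apply to both conclusions of the earlier theorem.

The *spread* of $f$ is

$$\Delta(f)=\max_{k,t,w,w'}\{F_{f,k}(t\mid w')-F_{f,k}(t\mid w)\},\qquad \Delta_0=\Delta(f_0).$$

We have $\Delta_0>0$ exactly when the true CIFs depend on the covariates.

### 3.2 MODEL DESCRIPTION

Our general results apply to any class $\mathcal F_n$ satisfying the assumptions of Appendix A.2. The main example is the *softmax network class*. An encoder $q_\vartheta(w)$ feeds a sparse ReLU network, whose outputs $o_0,\dots,o_K$ and $o_{km}$ are clipped at a fixed level. Let $\theta_1,\dots,\theta_M$ be B-splines with integrals $I_m$. The M2M-FSurv normalization is

$$f_k(t\mid w)=\sum_{m=1}^M c_{km}(w)\theta_m(t),\qquad c_{km}=\frac1{I_m}\cdot\frac{e^{o_k}}{\sum_{j=0}^Ke^{o_j}}\cdot\frac{e^{o_{km}}}{\sum_{l=1}^Me^{o_{kl}}}. \tag{2}$$

The encoder may be the identity or a sufficiently wide trainable attention encoder. Appendix A.1 gives the full specification.

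### 3.3 LOSS FUNCTION

The negative log-likelihood $\widehat R_n(f)$ is the sample mean of

$$\ell_f(O)=-\sum_k\mathbf 1(D=k)\log f_k(Y\mid W)-\mathbf 1(D=0)\log S_f(Y\mid W).$$

Fix cause weights $\alpha_k\in[0,\bar\alpha]$. For an ordered pair $(O,O')$, define

$$A=\alpha_D\mathbf 1(Y<Y'),\qquad Z_f=F_{f,D}(Y\mid W')-F_{f,D}(Y\mid W),$$

with $A=Z_f=0$ when $D=0$. The map $f\mapsto Z_f$ is linear, and we write $Z_0=Z_{f_0}$. Let $U_n$ average over the $n(n-1)$ ordered pairs of distinct subjects. The normalized ranking loss is

$$\widehat Q_{n,\rho}(f)=U_n[Ae^{Z_f/\rho}].$$

An *$\varepsilon$-minimizer* is any $\widehat f\in\mathcal F_n$ at which $\widehat R_n+\lambda\widehat Q_{n,\rho}$ is within $\varepsilon$ of its infimum over $\mathcal F_n$.

In practice the two losses are often summed over random mini-batches of size $m$, with ranking weight $\lambda'$. In expectation this corresponds to $\lambda=(m-1)\lambda'$, which does not vanish when $m$ and $\lambda'>0$ are fixed.

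## 4 THEORETICAL ANALYSIS

Appendix A.2 states four assumptions. Assumptions 1–3 require conditionally independent censoring with positive follow-up probability, uniform bounds on densities and survival probabilities, and covering entropy $H_n=o(n)$. They follow from the hypotheses of the earlier theorem. Assumption 4 requires $\mathcal F_n$ to approximate, within $\eta_n\to0$, small polynomial perturbations of $f_0$ and mixtures of $f_0$ with a covariate-free vector. Lower bounds need some condition of this kind, since $\mathcal F_n=\{f_0\}$ has no error at any $\lambda$.

Define

$$\sigma_n=\sqrt{\frac{H_n+\log n}{n}},\qquad \delta_n=\sigma_n+\eta_n+\sqrt\varepsilon,$$

$$\Psi_\Delta(\lambda,\rho)=\min\Big\{1,\ \rho\log\Big(1+\frac{\lambda e^{\Delta/\rho}}{\rho^2}\Big)\Big\}.$$

We say that $f_0$ has a *plateau* if $P(A>0,\,Z_0=\Delta_0)>0$. For example, this holds when two patient groups of positive probability attain the largest gap, for a ranked cause, throughout a time interval. The positive constants $c,C$ never depend on $n,\lambda,\rho$ or $\varepsilon$.

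### 4.1 CONSISTENCY RESULTS

**Theorem 4.1 (Error caused by the ranking loss).** *Let Assumptions 1–3 hold. For all large $n$, with probability at least $1-C/n$, the following statements hold simultaneously for all $\lambda\ge0$, $\rho>0$, $\varepsilon\ge0$ and all $\varepsilon$-minimizers $\widehat f$.*

*(i) We have*

$$d(\widehat f,f_0)\le C\Big[\inf_{g\in\mathcal F_n}\Big\{d(g,f_0)+\frac\lambda\rho e^{\Delta(g)/\rho}\Big\}+\sigma_n+\sqrt\varepsilon\Big].$$

*(ii) If Assumption 4 holds and $\Delta\in(0,1]$ is a fixed upper bound on $\Delta_0$, then*

$$d(\widehat f,f_0)\le C\{\Psi_\Delta(\lambda,\rho)+\delta_n\}.$$

*(iii) Suppose that Assumption 4 holds, $\Delta_0>0$, and every $\alpha_k>0$. Fix $\rho_0>0$. Then, for $\rho\ge\rho_0$,*

$$d_F(\widehat f,f_0)\ge c\,\Psi_{\Delta_0}(\lambda,\rho)-\delta_n.$$

*If $f_0$ has a plateau, this bound holds for all $\rho>0$.*

*The constants in (i) and (ii) depend only on $K,\tau,\bar\alpha$, the bounds in Assumptions 1–2, and, in (ii), $\Delta$. Those in (iii) may also depend on the data distribution, on the quantities in Assumption 4, and on $\rho_0$.*

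Because $\Delta(g)\le1$, part (i) and (1) imply Theorem 4.1 of Anonymous (2027). At fixed temperature, the argument there contributes a term of order $\sqrt\lambda$ to $d$. Part (i) reduces this to $\lambda$, and part (iii) shows that this is the correct order for small $\lambda$.

**Theorem 4.2 (Exact consistency criterion).** *Let Assumptions 1–4 hold, with $\Delta_0>0$ and every $\alpha_k>0$. Let $\widehat f_n$ be an $\varepsilon_n$-minimizer at possibly data-dependent parameters $(\lambda_n,\rho_n)$, where $\varepsilon_n\xrightarrow{P}0$. Then*

$$d(\widehat f_n,f_0)\xrightarrow{P}0\iff d_F(\widehat f_n,f_0)\xrightarrow{P}0\iff\Psi_{\Delta_0}(\lambda_n,\rho_n)\xrightarrow{P}0.$$

No plateau is required. For deterministic sequences, the criterion takes two simple forms.

- If $\inf_n\rho_n>0$, then $\Psi_{\Delta_0}\asymp\min(1,\lambda_n/\rho_n)$. Consistency is equivalent to $\lambda_n/\rho_n\to0$.
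- If $\rho_n\to0$, then $\Psi_{\Delta_0}=\min\{1,(\Delta_0-\rho_n\log(1/\lambda_n))_+\}+o(1)$. Consistency is equivalent to $\liminf_n\rho_n\log(1/\lambda_n)\ge\Delta_0$.

For instance, $\lambda_n=1/n$ and $\rho_n=\kappa/\log n$ give a consistent estimator exactly when $\kappa\ge\Delta_0$.

### 4.2 MINIMAX RATES

Fix $\Delta\in(0,1)$. The class $\mathcal C_\Delta$, defined in Appendix A.1, consists of laws with bounded positive densities, spread at most $\Delta$, and spline approximation error $O(M^{-\beta})$. Their spline coefficients are composite Hölder functions with effective smoothness-to-dimension ratio $\gamma$. This is the smoothness model of Anonymous (2027). Put

$$\phi_n=n^{-1/(2+1/\beta+1/\gamma)},\qquad r_n=\phi_n\log^{3/2}n.$$

**Theorem 4.3 (Worst-case risk at every weight and temperature).** *Let $\mathcal C_\Delta$ and the softmax network class be as in Appendix A.1, and let every $\alpha_k>0$. For all large $n$, all deterministic $\lambda\ge0$ and $\rho>0$, and every measurable $r_n^2$-minimizer $\widehat f$,*

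$$c\big\{\phi_n^2+\Psi_\Delta^2\,\mathbf 1(\Psi_\Delta\ge Cr_n)\big\}\le\sup_{\mathcal C_\Delta}E\,d^2(\widehat f,f_0)\le C\big\{r_n^2+\Psi_\Delta^2\big\},$$

*where $\Psi_\Delta=\Psi_\Delta(\lambda,\rho)$. Moreover, every estimator has worst-case risk at least $c\phi_n^2$ over $\mathcal C_\Delta$.*

Thus the estimator is minimax up to logarithmic factors exactly when $\Psi_\Delta\lesssim\phi_n$ up to such factors. At fixed temperature, this condition reads $\lambda_n\lesssim\phi_n$.

### 4.3 A RANKING LOSS THAT PERMITS A FIXED WEIGHT

Lemma A.3 shows that replacing the exponential by another link with a positive Lipschitz derivative does not make an informative truth stationary. We therefore change the score. Let $h_{f,k}=f_k/S_f$ be the cause-specific hazard, and define

$$\widehat Q^{\,\circ}_n(f)=U_n\left[A\sqrt{\frac{h_{f,D}(Y\mid W')}{h_{f,D}(Y\mid W)}}\right].$$

This is the exponential ranking loss with $F_{f,k}/\rho$ replaced by $\frac12\log h_{f,k}$. It can be computed from the same spline head and requires no estimate of the censoring law.

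**Theorem 4.4 (Hazard ranking).** *Let Assumptions 1–3 hold. With probability at least $1-C/n$, for all $\lambda,\varepsilon\ge0$, every $\varepsilon$-minimizer $\widehat f^{\circ}$ of $\widehat R_n+\lambda\widehat Q_n^{\,\circ}$ satisfies*

$$d^2(\widehat f^\circ,f_0)\le C\Big[(1+\lambda)\Big\{\inf_{g\in\mathcal F_n}d^2(g,f_0)+\sigma_n^2\Big\}+\varepsilon\Big].$$

*For the softmax network class, any fixed $\lambda$, and $\varepsilon\le r_n^2$, the worst-case risk over $\mathcal C_\Delta$ is therefore $O(r_n^2)$.*

## 5 CONCLUSION

Under the stated boundedness and richness conditions, the effect of the ranking loss is governed by its weight, its temperature, and the largest true gap in risk between patients. These three quantities determine when the estimator is consistent. On the smoothness classes considered, they also determine when it is nearly minimax. Ranking by half log-hazards removes the need for a vanishing weight.

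**Limitations.** Our results concern approximate global minimizers and do not describe early stopping or a particular optimizer. The rates have a logarithmic gap. The lower bound that is uniform as $\rho\to0$ needs a plateau, and the consistency criterion excludes $\Delta_0=0$. Our network uses the M2M-FSurv normalization, but all its logits come from a growing network and are clipped. Its attention encoder must be wide enough to retain the input and has no layer normalization. We make no claim about the fixed-size network used in that paper's experiments.

## A APPENDIX: PROOFS OF THEORETICAL RESULTS

### A.1 Statistical setting and neural function classes

**Splines.** The basis $\theta=(\theta_1,\dots,\theta_M)$ has fixed degree $d_1\ge1$ and simple internal knots. The ratio of the largest to the smallest knot spacing is bounded uniformly in $M$.

**Smoothness.** The class $\mathcal H$ consists of compositions $h_L\circ\dots\circ h_0$. Here $h_l$ is defined on $[0,1]^{p_l}$, with $p_0=p$. It maps into $[0,1]^{p_{l+1}}$ for $l<L$, and $h_L$ is real-valued. Each component of $h_l$ depends on at most $p_l^*$ coordinates, where $1\le p_l^*\le\min_{j\le l}p_j$, and has $\zeta_l$-Hölder norm at most $B$. Set

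$$\varpi_l=\prod_{j>l}\min(\zeta_j,1),\qquad\gamma=\min_l\zeta_l\varpi_l/p_l^*.$$

Fix $0<\beta\le d_1+1$. A law belongs to $\mathcal C_\Delta$ if it satisfies Assumption 1 with a fixed $g_*$, if

$$a_0\le f_{0k}\le b_0,\qquad S_0(\tau\mid w)\ge s_0,\qquad\Delta_0\le\Delta,$$

and if, for every $M\ge d_1+1$, there are $c^\star_{km}\in\mathcal H$ such that

$$\max_k\sup_{t,w}|f_{0k}(t\mid w)-\theta(t)^\top c_k^\star(w)|\le C_{\rm sp}M^{-\beta}. \tag{3}$$

For the lower bounds in Theorem 4.3, we take the constants $a_0,s_0>0$ sufficiently small and $b_0,B,C_{\rm sp}$ sufficiently large.

**Softmax network class.** The encoder $q_\vartheta(w)$ has fixed output dimension and is Lipschitz in $(\vartheta,w)$, with $\vartheta$ in a fixed compact Euclidean set. For at least one parameter value, $w$ must be an affine function of $q_\vartheta(w)$. Appendix A.7 verifies this for the attention encoder.

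The ReLU network has parameters in $[-1,1]$ and depth at most $P_n=\lceil C_0\log n\rceil$. Its width and its number of nonzero parameters are at most $s_n=\lceil C_0n\phi_n^2\log n\rceil$. Its outputs are clipped to $[-C_0,C_0]$ and inserted in (2), with $M=\lceil\phi_n^{-1/\beta}\rceil$. The constant $C_0$ is sufficiently large, depending on $\mathcal C_\Delta$, the splines and the encoder.

**Published results used below.**

**(F1)** If a pair kernel satisfies $|m|\le b'$, then
$$P(|U_nm-Em|\ge y)\le2\exp\Big\{-\frac{\lfloor n/2\rfloor y^2}{2Em^2+4b'y/3}\Big\}$$
(Hoeffding, 1963, Section 5). Sample means are the special case $m(O,O')=m(O)$.

**(F2)** Let $0<y<1/2$. Every function in a fixed $\zeta$-Hölder ball on $[0,1]^r$ can be approximated uniformly within $y$ by a ReLU network with parameters in $[-1,1]$, depth $O(\log(1/y))$, and $O(y^{-r/\zeta}\log(1/y))$ nonzero parameters (Schmidt-Hieber, 2020, Theorem 5).

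**(F3)** The $\theta_m$ are nonnegative and sum to one. Their supports have length of order $1/M$, and $I_m\asymp1/M$. A spline $\theta^\top c$ is $CM\|c\|_\infty$-Lipschitz, and $|c_m|\le C\sup_{\operatorname{supp}\theta_m}|\theta^\top c|$. There is a linear quasi-interpolant that assigns to a smooth function $\psi$ coefficients bounded by $C\sup_{\operatorname{supp}\theta_m}|\psi|$, with uniform error at most $CM^{-d_1-1}\|\psi^{(d_1+1)}\|_\infty$ (de Boor, 2001, Chapters IX–XII).

**(F4)** Consider laws indexed by $\omega\in\{0,1\}^N$ with a common covariate distribution. Suppose that $d^2(f_\omega,f_{\omega'})\ge y\sum_i|\omega_i-\omega_i'|$, and that neighboring vertices have $n$-sample Kullback–Leibler divergence at most one. Then every estimator has maximal squared risk at least $cNy$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).

### A.2 Assumptions

Write $\|f\|_\infty=\max_k\sup_{t,w}|f_k(t\mid w)|$.

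**Assumption 1.** The subjects are iid, and $T_c$ is independent of $(T,J)$ given $W$. On $[0,\tau]$, $G(t\mid w)=P(T_c\ge t\mid W=w)\ge g_*>0$.

**Assumption 2.** There are fixed positive constants $a,b,s_*$ such that $a\le f_k\le b$ and $S_f(\tau\mid w)\ge s_*$ for all $f\in\mathcal F_n\cup\{f_0\}$.

**Assumption 3.** The class $\mathcal F_n$ is deterministic, and $H_n=\log N(1/n,\mathcal F_n,\|\cdot\|_\infty)=o(n)$.

**Assumption 4.** There is a sequence $\eta_n\to0$ with the following properties, where distances are in $\|\cdot\|_\infty$.

(a) There is a covariate-free vector $\bar f$ such that, for large $n$, each $(1-u)f_0+u\bar f$ with $0\le u\le1$ is within $\eta_n$ of a member of $\mathcal F_n$.

(b) For each vector $v$ of polynomials in $(t,w)$, there is $u_v>0$ such that, for large $n$, each $f_0+uv$ with $0\le u\le u_v$ is within $\eta_n$ of a member of $\mathcal F_n$.

### A.3 Concentration bounds

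The kernel $Ae^{Z_f/\rho}$ can be arbitrarily large as $\rho\to0$. We therefore apply concentration only to uniformly bounded kernels and handle the ranking loss by convexity.

**Lemma A.1.** *Suppose that the kernels $m_f$, $f\in\mathcal F_n$, satisfy $|m_f|\le C$, $Em_f^2\le C\,Em_f$, and $\|m_f-m_g\|_\infty\le C\|f-g\|_\infty$. With probability at least $1-2/n$,*

$$|U_nm_f-Em_f|\le\tfrac12Em_f+C'\sigma_n^2\quad\text{for all }f\in\mathcal F_n.$$

*Proof.* Take a $2/n$-net inside $\mathcal F_n$ with at most $e^{H_n}$ elements. By (F1) and a union bound, with the stated probability every net point has deviation at most
$$C(\sigma_n\sqrt{Em_f}+\sigma_n^2)\le\tfrac12Em_f+C\sigma_n^2.$$
Passing from the net to an arbitrary $f$ costs $O(1/n)=O(\sigma_n^2)$. ∎

**Lemma A.2.** *Under Assumptions 1–3, with probability at least $1-4/n$, every $f\in\mathcal F_n$ satisfies*

$$c\,d^2(f,f_0)-C\sigma_n^2\le\widehat R_n(f)-\widehat R_n(f_0)\le C\{d^2(f,f_0)+\sigma_n^2\}, \tag{4}$$

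$$U_n[A|Z_f-Z_0|]\le C\{d_F(f,f_0)+\sigma_n^2\}. \tag{5}$$

*Proof.* By Assumption 2, $m_f=\ell_f-\ell_{f_0}$ is uniformly bounded and Lipschitz in $f$. Conditional independence gives

$$Ee^{-m_f}=E\Big[\sum_kF_{f,k}(T_c\wedge\tau\mid W)+S_f(T_c\wedge\tau\mid W)\Big]=1.$$

Hence $Em_f=E(e^{-m_f}-1+m_f)\asymp Em_f^2$.

Observed events contribute
$$\sum_kE\int_0^\tau Gf_{0k}\log^2(f_k/f_{0k})\,dt\asymp d^2(f,f_0)$$
to $Em_f^2$. By (1), censored observations contribute at most $Cd^2(f,f_0)$. Thus $Em_f\asymp d^2(f,f_0)$, and Lemma A.1 gives (4).

For (5), note that $|Z_f-Z_0|\le\mathrm{err}_f(W)+\mathrm{err}_f(W')$, and apply Lemma A.1 to $\mathrm{err}_f(W)\in[0,1]$. ∎

On this event, approximate minimization and (4) give, for every $g\in\mathcal F_n$ and all $\lambda,\rho,\varepsilon$,

$$c\,d^2(\widehat f,f_0)+\lambda\{\widehat Q_{n,\rho}(\widehat f)-\widehat Q_{n,\rho}(g)\}\le C\{d^2(g,f_0)+\sigma_n^2+\varepsilon\}. \tag{6}$$

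In Appendices A.4–A.6 we work on this event and take $n$ large enough that $\sigma_n\le1$.

### A.4 Proof of Theorem 4.1(i) and (ii)

**Part (i).** Convexity, the bound $Z_g\le\Delta(g)$, and inequalities (5) and (1) give

$$\widehat Q_{n,\rho}(g)-\widehat Q_{n,\rho}(\widehat f)\le\frac1\rho U_n[Ae^{Z_g/\rho}(Z_g-Z_{\widehat f})]\le\frac{Ce^{\Delta(g)/\rho}}{\rho}\{d(\widehat f,f_0)+d(g,f_0)+\sigma_n\}.$$

Insert this in (6) and absorb the term containing $d(\widehat f,f_0)$ by Young's inequality. We obtain

$$d^2(\widehat f,f_0)\le C\{d^2(g,f_0)+\lambda^2\rho^{-2}e^{2\Delta(g)/\rho}+\sigma_n^2+\varepsilon\},$$

which proves (i).

**Part (ii).** Put $x=\lambda\rho^{-2}e^{\Delta/\rho}$, $\Psi=\Psi_\Delta(\lambda,\rho)$ and $u=(\Psi+2\tau\eta_n)/\Delta$. If $u\ge1$, the claim follows because $d$ is bounded.

If $u<1$, then $\Psi=\rho\log(1+x)$. Choose $g\in\mathcal F_n$ within $\eta_n$ of $(1-u)f_0+u\bar f$. As a uniform limit of members of the classes $\mathcal F_n$, the vector $\bar f$ is bounded by $b$. Therefore

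$$d(g,f_0)\le C(u+\eta_n),\qquad\Delta(g)\le(1-u)\Delta+2\tau\eta_n=\Delta-\Psi.$$

It follows that

$$\frac\lambda\rho e^{\Delta(g)/\rho}\le\frac{\rho x}{1+x}\le\rho\log(1+x)=\Psi.$$

Part (i) completes the proof. ∎

### A.5 Proof of Theorem 4.1(iii)

We first show that the ranking loss has a descent direction at every informative truth. On the event $\{D=k,\,Y<Y'\}$, the triple $(Y,W,W')$ has sub-probability law

$$G(t\mid w)f_{0k}(t\mid w)\,G(t\mid w')S_0(t\mid w')\,dt\,P_W(dw)P_W(dw'). \tag{7}$$

Atoms of $T_c$ do not affect (7), because $P(T_c>t\mid w')=G(t\mid w')$ for almost every $t$.

**Lemma A.3.** *Let Assumptions 1–2 hold, with $\Delta_0>0$ and every $\alpha_k>0$. For every Lipschitz function $\varphi:[-1,1]\to(0,\infty)$, there is a polynomial vector $v$ such that $|Z_v|\le1$ and $E[A\varphi(Z_0)Z_v]<0$.*

*Proof.* The expectation is linear in $v$. If the claim fails, it therefore vanishes for every polynomial vector. For $y\in[0,1]$, define

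$$\mu_k(t,y)=E[Gf_{0k}\,\varphi(y-F_{0k})],\qquad\nu_k(t,y)=E[GS_0\,\varphi(F_{0k}-y)],$$

where $G,f_{0k},F_{0k},S_0$ are evaluated at $(t\mid W)$. Both functions are bounded above, bounded away from zero, and Lipschitz in $y$, uniformly in $t$. By (7),

$$0=\sum_k\alpha_k\int_0^\tau E\big[F_{v,k}\,G\,\{S_0\,\mu_k(t,F_{0k})-f_{0k}\,\nu_k(t,F_{0k})\}\big]\,dt.$$

The functions $F_{v,k}$ range independently over all polynomials divisible by $t$, which are dense in $L^2(dt\otimes P_W)$. Each expression in braces thus vanishes almost everywhere.

Consequently, for almost every $w$, the vector $y(t)=(F_{0k}(t\mid w))_k$ is an absolutely continuous solution of

$$y_k'(t)=\Big(1-\sum_jy_j(t)\Big)\frac{\mu_k(t,y_k(t))}{\nu_k(t,y_k(t))},\qquad y(0)=0.$$

This system does not involve $w$, and its right-hand side is uniformly Lipschitz in $y\in[0,1]^K$. By Grönwall's inequality, all these solutions coincide. Continuity extends the equality to every $w\in\mathcal W$. Hence $\Delta_0=0$, a contradiction. ∎

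The next lemma makes the descent uniform in the temperature. Its range of $\rho$ is $[\rho_0,\infty)$ in general and $(0,\infty)$ when $f_0$ has a plateau.

**Lemma A.4.** *Under the hypotheses of Theorem 4.1(iii), there are $\kappa>0$, $u_0\in(0,1/2]$ and a finite set $\mathcal V$ of bounded vectors with the following properties for large $n$.*

*(a) Each $f_0+uv$, with $v\in\mathcal V$ and $0\le u\le u_0$, is within $\eta_n$ of a member of $\mathcal F_n$.*

*(b) With probability at least $1-C/n$, for every $\rho$ in the range and every $u\in(0,u_0]$, there are $v\in\mathcal V$ and a number $z\ge\Delta_0-u$ such that*

$$Z_0+uZ_v\le z,\qquad U_n\big[Ae^{(Z_0+uZ_v-z)/\rho}Z_v\big]\le-\kappa. \tag{8}$$

*Proof.* First let $\rho\ge\rho_0$, and write $\xi=1/\rho$. For each $\xi'\in[0,1/\rho_0]$, Lemma A.3 gives a polynomial vector $v$ with $|Z_v|\le1$ and
$$E[Ae^{\xi'Z_0}Z_v]=-3\kappa_{\xi'}<0.$$

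The map $(\xi,u)\mapsto Ae^{\xi(Z_0+uZ_v)}Z_v$ has a deterministic Lipschitz constant on $[0,1/\rho_0]\times[0,1]$. On a deterministic rectangular neighborhood of $(\xi',0)$, it therefore differs from its value at $(\xi',0)$ by at most $\kappa_{\xi'}$.

By compactness, finitely many of these neighborhoods cover $[0,1/\rho_0]\times[0,u_0]$ for some $u_0>0$. Let $\mathcal V$ contain the corresponding vectors, and decrease $u_0$ below $1/2$ and below each $u_v$.

By (F1), with probability at least $1-C/n$, each of the finitely many averages $U_n[Ae^{\xi'Z_0}Z_v]$ is at most $-2\kappa_{\xi'}$. Then (8) holds with $z=\Delta_0+u\le2$ and $\kappa=e^{-2/\rho_0}\min\kappa_{\xi'}$.

Now suppose that $f_0$ has a plateau, so that $\pi=E[A\mathbf 1(Z_0=\Delta_0)]>0$. By (F1), its empirical version is at least $\pi/2$ with probability at least $1-C/n$. Take $v=\bar f-f_0$, for which $Z_v=-Z_0$, and take $z=(1-u)\Delta_0$.

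The exponential factor in (8) equals one when $Z_0=\Delta_0$, and it is at most $e^{-\Delta_0/(2\rho)}$ when $Z_0<0$. The average in (8) is therefore at most

$$-\pi\Delta_0/2+\bar\alpha\Delta_0e^{-\Delta_0/(2\rho)}\le-\pi\Delta_0/4$$

for all $\rho$ below some fixed $\rho_1>0$. Assumption 4(a) gives property (a) for this direction. The first part of the proof covers $\rho\ge\rho_1$. ∎

**Completion of the proof.** Write $\Psi=\Psi_{\Delta_0}(\lambda,\rho)$, which we may assume is positive. Let $u=c_0\Psi$, where $c_0\in(0,u_0]$ is chosen below. Take $v$ and $z$ from Lemma A.4, and choose $g\in\mathcal F_n$ within $\eta_n$ of $f_0+uv$. Then

$$Z_g\le\bar Z:=Z_0+uZ_v+2\tau\eta_n.$$

The exponential factor in (8) is at most one. Monotonicity and convexity of the exponential, followed by (5) and (8), give

$$\begin{aligned}\widehat Q_{n,\rho}(\widehat f)-\widehat Q_{n,\rho}(g)&\ge\rho^{-1}U_n\big[Ae^{\bar Z/\rho}\{-uZ_v+(Z_{\widehat f}-Z_0)-2\tau\eta_n\}\big]\\&\ge\rho^{-1}e^{(z+2\tau\eta_n)/\rho}\big[\kappa u-C_1\{d_F(\widehat f,f_0)+\delta_n\}\big],\end{aligned}$$

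where we may take $C_1\ge\kappa$.

Suppose that $C_1\{d_F(\widehat f,f_0)+\delta_n\}\le\kappa u/2$. Then $\delta_n\le u$, so the right-hand side of (6) is at most $C_2u^2$. Neither $C_1$ nor $C_2$ depends on $c_0$. With $x=\lambda\rho^{-2}e^{\Delta_0/\rho}$ and $z\ge\Delta_0-u$, inequality (6) yields

$$\rho x\,e^{-u/\rho}\,\kappa u/2\le C_2u^2. \tag{9}$$

Since $u\le\Psi/2\le\frac\rho2\log(1+x)$, and since $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$,

$$\rho xe^{-u/\rho}\ge\frac{\rho x}{\sqrt{1+x}}\ge\Psi.$$

Thus (9) forces $\kappa/2\le C_2c_0$, which is false for $c_0=\min\{u_0,\kappa/(4C_2)\}$. We conclude that

$$d_F(\widehat f,f_0)+\delta_n>\frac{\kappa c_0}{2C_1}\Psi.\qquad∎$$

### A.6 Proof of Theorem 4.2

By Theorem 4.1(ii), $\Psi_{\Delta_0}\xrightarrow{P}0$ implies $d\xrightarrow{P}0$. By (1), this implies $d_F\xrightarrow{P}0$.

For the remaining implication, fix $y\in(0,\Delta_0]$. It suffices to find $c_y>0$ such that

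$$P\big(\Psi_{\Delta_0}(\lambda_n,\rho_n)\ge y,\ d_F(\widehat f_n,f_0)\le c_y\big)\to0. \tag{10}$$

Continuity of the CIFs, the definition of $\mathcal W$, and (7) show that

$$\pi_y=E[A\mathbf 1(Z_0>\Delta_0-y/4)]>0.$$

With probability tending to one, its empirical version is at least $\pi_y/2$, inequalities (5) and (6) hold, and $\varepsilon_n\le1$. Work on this event, suppose that both inequalities in (10) hold, and drop the index $n$ from $\widehat f_n,\lambda_n,\rho_n$.

For small $c_y$ and large $n$, Markov's inequality and (5) give $U_n[A\mathbf 1(|Z_{\widehat f}-Z_0|>y/4)]\le\pi_y/4$. Hence

$$\widehat Q_{n,\rho}(\widehat f)\ge\tfrac14\pi_ye^{(\Delta_0-y/2)/\rho}. \tag{11}$$

Choose $g\in\mathcal F_n$ within $\eta_n$ of $\bar f$. For large $n$ we have $Z_g\le2\tau\eta_n\le\Delta_0/4$, so $\widehat Q_{n,\rho}(g)\le\bar\alpha e^{\Delta_0/(4\rho)}$. For all sufficiently small $\rho$, this is at most half the right-hand side of (11).

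For $\rho\le y$, the inequality $\Psi_{\Delta_0}\ge y$ also implies $\lambda\ge\frac12\rho^2e^{(y-\Delta_0)/\rho}$. Thus, for all sufficiently small $\rho$,

$$\lambda\{\widehat Q_{n,\rho}(\widehat f)-\widehat Q_{n,\rho}(g)\}\ge\tfrac1{16}\pi_y\rho^2e^{y/(2\rho)}.$$

The right-hand side diverges as $\rho\to0$, whereas (6) bounds the left-hand side by a constant. Therefore $\rho\ge\rho_0$ for some deterministic $\rho_0=\rho_0(y)>0$.

Theorem 4.1(iii), applied with this $\rho_0$, now gives $d_F(\widehat f,f_0)\ge cy-\delta_n$ with probability tending to one. Since $\delta_n\xrightarrow{P}0$, decreasing $c_y$ below $cy/2$ proves (10). ∎

### A.7 Verification for the neural classes

**Proposition A.5.** *For every law in $\mathcal C_\Delta$, the softmax network class satisfies Assumptions 2–4 with $\eta_n\le C\phi_n$ and $\sigma_n\le Cr_n$. These constants, the bounds in Assumption 2, and the sample size required in Assumption 4(a) are uniform over $\mathcal C_\Delta$.*

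*Proof.* **Bounds.** The logits are bounded and $I_m\asymp1/M$. Every coefficient in (2) therefore lies between two positive constants. In addition, $S_f(\tau\mid w)=e^{o_0}/\sum_je^{o_j}$ is bounded below. This gives Assumption 2.

Changing every logit by at most $y$ changes $\log c_{km}$ by at most $4y$. Hence $f$ is Lipschitz in the logits, with a constant independent of $M$.

**Entropy.** Replacing one layer at a time shows that the network is Lipschitz in its parameters and its bounded input, with constant at most
$$C(P_n+1)(s_n+1)^{P_n+1}\le e^{C\log^2n}.$$
There are at most $P_n(CP_ns_n^2)^{s_n}$ choices of depth and sparsity pattern. Discretizing the active parameters and the fixed-dimensional parameter $\vartheta$ gives $H_n\le Cs_n\log^2n\le Cnr_n^2$.

**Positivity of the target coefficients.** Apply (3) with $\lceil\sqrt M\rceil$ basis functions, together with the Lipschitz bound in (F3). This shows that $f_{0k}(\cdot\mid w)$ varies by at most $C(M^{-\beta/2}+M^{-1/2})$ on $\operatorname{supp}\theta_m$. Choose $t_m$ in this support and apply the coefficient bound in (F3) to $\theta^\top c_k^\star(w)-f_{0k}(t_m\mid w)$. We obtain

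$$c^\star_{km}(w)=f_{0k}(t_m\mid w)+o(1),$$

uniformly in $k,m,w$ and over $\mathcal C_\Delta$.

Take $\bar f_k\equiv a_0$. For Assumption 4(a), use the target coefficients $c^u=(1-u)c^\star+ua_0$.

For Assumption 4(b), use $c^u=c^\star+uc^v$, where $c^v$ contains the quasi-interpolation coefficients of $v$. These are polynomials in $w$ whose degrees and coefficients are bounded uniformly in $M$. For small $u_v$, each $uc^v_{km}$ has $p\gamma$-Hölder norm at most one, and the spline error of $uv$ is at most $M^{-\beta}$.

In both cases, the target vector is within $C\phi_n$ of the spline with coefficients $c^u$. After decreasing $u_v$ if necessary, for large $n$ we also have

$$a_0/2\le c^u_{km}\le2b_0,\qquad1-\sum_{k,m}I_mc^u_{km}\ge s_0/2. \tag{12}$$

**Approximation of the coefficients.** Given a function in $\mathcal H$, use (F2) to approximate level $l$ within $\phi_n^{1/\varpi_l}$, and clip intermediate outputs to $[0,1]$. The later true levels compose to a $\varpi_l$-Hölder map. Replacing one level at a time therefore gives total error $O(\phi_n)$. The network has depth $O(\log n)$ and $O(\phi_n^{-1/\gamma}\log n)$ nonzero parameters. The same bounds apply to $uc^v_{km}$.

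Running these networks in parallel gives $\tilde c$ with $\|\tilde c-c^u\|_\infty\le C\phi_n$. For large $n$, $\tilde c$ satisfies (12) with the bounds $a_0/4$, $3b_0$ and $s_0/4$.

**Construction of the logits.** Formula (2) returns exactly $\tilde c$ at the logits

$$o_{km}=\log(MI_m\tilde c_{km}),\qquad o_k=\log\sum_mI_m\tilde c_{km},\qquad o_0=\log\Big(1-\sum_{k,m}I_m\tilde c_{km}\Big).$$

All arguments of the logarithm lie in a fixed compact subset of $(0,\infty)$. By (F2), each logarithm can be approximated within $\phi_n$ using $O(\phi_n^{-1/\gamma}\log n)$ parameters. Clipping is inactive when $C_0$ is large, and the resulting density error is $O(\phi_n)$.

Finally, choose the encoder parameter at which an affine map recovers $w$, and place that map before the network. Weights bounded by a constant can be brought into $[-1,1]$ by duplicating units a bounded number of times. The total depth is $O(\log n)$, and the total size is
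$$O(M\phi_n^{-1/\gamma}\log n)=O(n\phi_n^2\log n).$$
This proves Assumption 4. ∎

Stopping the construction at $\tilde c$ also verifies the assumptions for the admissible coefficient class of Anonymous (2027), with depth and size of the same orders. For this it suffices that $a\le a_0/4$ and $s_*\le s_0/4$, and that $b$ and the output bound are at least $3b_0$.

**The attention encoder.** In M2M-FSurv, $w$ consists of a fixed pooled text embedding, scalar covariates, and measurements $z_l\in[0,1]^5$ at hours $l=0,\dots,24$. We take affine text and scalar tokens. Each hourly token is an affine function of $z_l$ plus a Time2Vec embedding, which has one coordinate linear in $l$ and otherwise sinusoidal coordinates.

The 27 tokens pass through residual self-attention, a residual ReLU block, and attention pooling. The result is concatenated with the text token, the scalar token and the mean hourly token. On a bounded parameter box, this map is Lipschitz in $(\vartheta,w)$.

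Suppose that the embedding dimension exceeds both the text and scalar dimensions by at least 131, that the ReLU block has at least 375 units, and that the parameter box is large enough. Reserve 131 coordinates, and embed the text and scalar inputs outside them. The skip connections then recover these two inputs.

In hourly token $l$, place $(z_l,l)$ in six reserved coordinates and zeros elsewhere. Set the attention output matrix to zero. With $\Lambda(y)=y_+-2(y-1)_++(y-2)_+$, we have

$$\Lambda\big(z_{lj}+2(l-l')\big)=z_{lj}\mathbf 1(l=l').$$

Let the ReLU block write this value into a reserved coordinate indexed by $(l',j)$. This uses the other 125 reserved coordinates, and the block writes zero for the text and scalar tokens. A constant pooling score then returns $z_{l'j}/27$ in coordinate $(l',j)$. Hence $w$ is a linear function of the encoder output, as required.

### A.8 Proof of Theorem 4.3

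**Upper bound.** Combine Theorem 4.1(ii) with Proposition A.5. Since $d$ is bounded, the exceptional event contributes $O(1/n)$ to the risk.

For both lower bounds, let $W$ be uniform on $[0,1]^p$, let there be no censoring before $\tau$, and put $f^\ast=(1-\Delta)/(2K\tau)$.

**Lower bound from ranking.** Let $\psi_0$ be a smooth probability density supported in $[0,\tau/2]$. Let $\chi_0:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,1/3]$ and to one on $[2/3,1]$. Set

$$f_{0k}(t\mid w)=f^\ast+\mathbf 1(k=1)\,\Delta\,\psi_0(t)\chi_0(w_1).$$

Then $\Delta_0=\Delta$ and $S_0(\tau\mid w)\ge(1-\Delta)/2$. The quasi-interpolation coefficients are uniformly bounded affine functions of $\chi_0(w_1)$, so the law belongs to $\mathcal C_\Delta$ by (F3).

This law has a plateau, because $Z_0=\Delta$ whenever $D=1$, $Y>\tau/2$, $W_1\le1/3$ and $W_1'\ge2/3$. Theorem 4.1(iii) and (1) give risk at least $c\Psi_\Delta^2$ whenever $\Psi_\Delta\ge Cr_n$.

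**Lower bound for all estimators.** Let $l$ attain the minimum defining $\gamma$, and abbreviate $\zeta=\zeta_l$, $\varpi=\varpi_l$ and $r=p_l^*$. Put

$$N_2=\lceil\phi_n^{-1/(\zeta\varpi)}\rceil,\qquad y=N_2^{-\zeta\varpi}\asymp\phi_n,\qquad N_1=\lceil y^{-1/\beta}\rceil.$$

Then $N=N_1N_2^r\asymp ny^2$. Choose a nonzero smooth function $\psi$ with integral zero and support in $[1/4,3/4]$. Choose a nonzero smooth function $\chi:\mathbb R^r\to[0,1]$ with support in $(0,1)^r$. For $\omega\in\{0,1\}^N$, define

$$H_{\omega,j}(w)=y\sum_{i\in\{0,\dots,N_2-1\}^r}\omega_{ji}\,\chi(N_2w_{1:r}-i)^{\varpi},$$

$$f_{\omega,k}(t\mid w)=f^\ast+\mathbf 1(k=1)\,\kappa\sum_{j=0}^{N_1-1}\psi(N_1t/\tau-j)H_{\omega,j}(w),$$

where $\kappa\in(0,1]$ is a small constant. For large $n$, these vectors satisfy the density, survival and spread bounds of $\mathcal C_\Delta$.

We next check (3). Because the bumps have disjoint supports, $H_{\omega,j}$ is the composition of the following maps:

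- coordinate projections at the levels before $l$;
- the map $N_2^{-\zeta}\sum_i\omega_{ji}\chi(N_2\,\cdot-i)$ at level $l$;
- the maps $x\mapsto x_1^{\min(\zeta_{l'},1)}$ at the levels $l'>l$.

Their Hölder norms are bounded independently of $n$. For large $B$, uniformly bounded affine functions of $H_{\omega,j}$ thus belong to $\mathcal H$.

If $M\ge C'N_1$ for a large constant $C'$, each B-spline support meets at most one time bump. Each quasi-interpolation coefficient is then such an affine function of a single $H_{\omega,j}$. The approximation error is at most
$$Cy(N_1/M)^{d_1+1}\le Cy(N_1/M)^\beta\le CM^{-\beta}.$$
If $M<C'N_1$, the constant coefficients $f^\ast$ give error at most $Cy\le CM^{-\beta}$. Hence every $f_\omega$ defines a law in $\mathcal C_\Delta$.

Each coordinate in which $\omega$ and $\omega'$ differ contributes the same amount to $d^2(f_\omega,f_{\omega'})$, and this amount is of order $\kappa^2y^2/N$. All these laws have the same $S(\tau\mid w)$, and their densities are bounded below. Bounding Kullback–Leibler divergence by chi-squared divergence shows that neighboring vertices have $n$-sample divergence at most $Cn\kappa^2y^2/N$. This is at most one for small $\kappa$. By (F4), the minimax risk is at least $cy^2\asymp\phi_n^2$.

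Taking the larger of the two lower bounds completes the proof. ∎

### A.9 Proof of Theorem 4.4

Put
$$X_f=\tfrac12\log\frac{h_{f,D}(Y\mid W')}{h_{f,D}(Y\mid W)},$$
with $X_f=0$ when $D=0$. Write $X_0=X_{f_0}$, and define

$$V_f=X_f-X_0,\qquad m_f=Ae^{X_0}(e^{V_f}-1).$$

Then $U_nm_f=\widehat Q_n^{\,\circ}(f)-\widehat Q_n^{\,\circ}(f_0)$. By Assumption 2, these kernels are uniformly bounded and Lipschitz in $f$.

Multiplying the law (7) by $e^{X_0}$ gives the density

$$(GS_0)(t\mid w)\,(GS_0)(t\mid w')\sqrt{h_{f_0,k}(t\mid w)\,h_{f_0,k}(t\mid w')}.$$

This density is symmetric in $(w,w')$, whereas $V_f$ is antisymmetric. Hence $E[Ae^{X_0}V_f]=0$, and

$$Em_f=E[Ae^{X_0}(e^{V_f}-1-V_f)]\asymp E[AV_f^2]\ge c\,Em_f^2.$$

Assumption 2 also gives
$$|\log h_{f,k}-\log h_{f_0,k}|\le C(|f_k-f_{0k}|+|S_f-S_0|).$$
Together with (7) and (1), this yields $0\le Em_f\le Cd^2(f,f_0)$.

By Lemma A.1, with probability at least $1-2/n$,

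$$-C\sigma_n^2\le\widehat Q_n^{\,\circ}(f)-\widehat Q_n^{\,\circ}(f_0)\le C\{d^2(f,f_0)+\sigma_n^2\}\quad\text{for all }f\in\mathcal F_n.$$

Compare $\widehat f^\circ$ with any $g\in\mathcal F_n$ and apply (4). This gives

$$c\,d^2(\widehat f^\circ,f_0)\le C(1+\lambda)\{d^2(g,f_0)+\sigma_n^2\}+\varepsilon,$$

which is the first claim. The second follows from Proposition A.5 and the boundedness of $d$. ∎
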